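# Approximate extended formulations of rigidity matroids and bounded linear matroids in characteristic zero

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Imai, Imai and Hiraishi derived polynomial-size extended formulations of lower-truncated transversal matroids, including the rigidity matroid in the plane, and asked about linear matroids. We give a positive answer for approximate formulations of a large class of linear matroids. Consider a matrix with $m$ columns whose entries are integer polynomials of degree at most $k$, such that the absolute values of the coefficients in each column sum to at most $k$. Let $P$ be the independence polytope of its column matroid in characteristic zero. For fixed $k$ and $\varepsilon>0$, we construct in deterministic polynomial time an extended formulation of a polytope $Q$ with $(1-\varepsilon)P\subseteq Q\subseteq P$. Its size is $O(m)$ if every row and every indeterminate also occurs in a bounded number of columns. The class contains the generic rigidity matroids of every fixed dimension and the matrix completion matroids of every fixed rank.

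**KEYWORDS**
Linear matroid; extension complexity; approximation; rigidity matroid; algebraic matroid

**MATHEMATICS SUBJECT CLASSIFICATIONS**
05B35; 52C25; 90C27

## 1. Introduction

The independence polytope of a matroid on $m$ elements can have exponentially many facets and still be the projection of a small linear system. Such a system is an *extended formulation*, and its *size* is its number of inequalities. Rothvoß [19] showed by counting that some matroids need exponential size. Pelleriti and Pokutta [18] recently constructed matroids for which even an approximation within a fixed factor below two needs size $\exp(m/\log^{O(1)}m)$. Small formulations, exact or approximate, therefore require some structure in the matroid.

Martin [16] gave a polynomial-size formulation for graphic matroids. Iwata et al. [13] and Conforti et al. [7] did so for sparsity and count matroids. Imai, Imai and Hiraishi [12] explained such results through the lower truncation of polymatroids defined by network flows. Regular matroids also have polynomial-size formulations [2,3]. The paper [12] ends by asking about linear matroids, and one of its examples suggests a test case. The generic rigidity matroid in the plane is a lower-truncated transversal matroid, but the corresponding count no longer describes rigidity in dimension three. In that dimension, a combinatorial characterization [14] and a deterministic polynomial-time algorithm [1] were found only recently. We know of no earlier polynomial-size formulation that approximates the rigidity polytope to arbitrary fixed accuracy in any dimension $d\ge3$.

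This paper gives such formulations in every fixed dimension, as a case of a theorem on linear matroids. Call a polytope $Q$ an *$\varepsilon$-approximation* of $P$ if $(1-\varepsilon)P\subseteq Q\subseteq P$. Call a matrix over $\mathbb Z[\xi_1,\dots,\xi_s]$ *$k$-bounded* if its entries have degree at most $k$ and the absolute values of all coefficients in each column sum to at most $k$. We show that the independence polytope of a $k$-bounded matrix, with independence taken over $\mathbb Q(\xi_1,\dots,\xi_s)$, has an $\varepsilon$-approximation with a formulation of size $m^{c(k,\varepsilon)}$ (Theorem 4.2). In the terminology of [6], this is a polynomial-size relaxation scheme. The number of columns meeting a row is unrestricted, so rigidity matroids of complete graphs are included. If each row and each indeterminate occurs in at most $k$ columns, the size is linear in $m$ for fixed $k$ and $\varepsilon$. The exponent $c(k,\varepsilon)$ is doubly exponential, and we do not obtain exact formulations.

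The proof uses no combinatorial rank formula. The formulation consists of locally consistent distributions, in the manner of Sherali and Adams [20]. Its analysis borrows the idea behind Lück's approximation theorem [15]: a nonzero integer determinant cannot be small, so a bounded integer matrix has few small nonzero singular values. Elek [11] used this idea to estimate Betti numbers of bounded-degree complexes locally. Deterministic approximation schemes for the rank of symbolic matrices are also known [4,5]. Those results estimate the rank of one given matrix, whereas a formulation must enforce all rank inequalities at once. We show that local consistency does this, even when rows meet arbitrarily many columns.

## 2. Local formulations of linear matroids

Let $A=(a_e)_{e\in E}$ be a matrix with row set $W$ and $m=|E|\ge2$ columns, and let $r(X)$ be the rank of the columns in $X\subseteq E$. By Edmonds [9], the independence polytope is
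$$P(A)=\{x\in\mathbb R^E\mid x\ge0,\ x(X)\le r(X)\ (X\subseteq E)\}.$$
A column $e$ *meets* a row $w$ if $a_e(w)\ne0$. Rows that meet no column are discarded.

In this section and the next, $A$ is an integer matrix in which each column meets at most $k$ rows and satisfies $\|a_e\|_1\le L$, where $k,L\ge2$ are integers. We fix $\eta$ such that $1/\eta\ge4$ is an integer, and put
$$\Delta=k/\eta,\qquad \delta=L^{-2/\eta}.$$

An *item* is a column or a row. The vector of a column $e$ is $a_e$, and the vector of a row $w$ is the unit vector $\chi_w\in\mathbb R^W$. A *configuration* on a set $S$ of items consists of

- a possibly empty sequence of distinct items of $S$, called the *active* items;
- for each row $w\in S$, a set $\Lambda_w\subseteq E$ of at most $\Delta$ columns meeting $w$, called its *list*.

The listed columns need not belong to $S$. A configuration $\alpha$ is restricted to $S'\subseteq S$ by taking the subsequence in $S'$ and keeping the lists of the rows in $S'$. The result is denoted by $\alpha|_{S'}$. A configuration is *admissible* if it satisfies the following conditions.

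**(A)** If an active column $e$ meets a row $w\in S$, then $e\in\Lambda_w$, or $w$ is active and precedes $e$.

**(B)** The vector of each active column has squared Euclidean distance at least $\delta$ from the span of the vectors of the preceding items.

Restrictions of admissible configurations are admissible.

Let $\mathcal S$ be a family of sets of items that contains all singletons and is closed under taking subsets. Introduce a variable $\mu_S(\alpha)$ for each $S\in\mathcal S$ and each admissible configuration $\alpha$ on $S$, and read $\mu_S(\alpha)$ as zero for inadmissible $\alpha$. Consider the system
$$
\begin{aligned}
&\mu\ge0,\qquad \mu_\emptyset=1,\\
&\sum_{\alpha:\ \alpha|_{S'}=\alpha'}\mu_S(\alpha)=\mu_{S'}(\alpha')
&&(S'\subseteq S\in\mathcal S,\ \alpha'\text{ a configuration on }S'),\\
&0\le x(e)\le\mu_{\{e\}}(e\text{ is active})&&(e\in E).
\end{aligned}
\tag{1}
$$
Let $Q(\mathcal S)$ be its projection onto the variables $x$.

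**Lemma 2.1:** $(1-2\eta)P(A)\subseteq Q(\mathcal S)$.

**Proof:** Both polytopes are closed downwards in the nonnegative orthant, so it suffices to compare their maxima for a weight vector $\omega\ge0$. Let $B=\{e_1,\dots,e_b\}$ be an independent set of maximum weight, with $\omega(e_1)\ge\dots\ge\omega(e_b)$.

Let $\Lambda_w$ consist of the first $\Delta$ columns of $B$ meeting $w$, or of all of them if there are fewer. In the sequence $e_1,\dots,e_b$, insert each row $w$ with $|\Lambda_w|=\Delta$ after the last member of $\Lambda_w$ and before the next column. This gives a configuration on all items that satisfies (A). Call a column *bad* if it violates (B). Removing the bad columns from the sequence leaves an admissible configuration. The point masses on its restrictions satisfy (1), so the incidence vector of the remaining columns belongs to $Q(\mathcal S)$.

Consider the initial segment of the original sequence that ends in $e_j$. It contains at most $kj/\Delta=\eta j$ rows, and its vectors have rank at least $j$. Hence at most $\eta j$ of its items are spanned by their predecessors.

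The other items of the segment have linearly independent integer vectors, whose Gram determinant is at least $1$. This determinant is the product of their squared distances from the spans of their predecessors. A row contributes at most $1$ to the product, and a column at most $L^2$. If $h$ of these columns are bad, then $1\le\delta^hL^{2j}$, so $h\le\eta j$.

Thus at most $2\eta j$ of $e_1,\dots,e_j$ are bad. With $\omega(e_{b+1})=0$, the total weight of the bad columns is at most
$$\sum_{j=1}^b\bigl(\omega(e_j)-\omega(e_{j+1})\bigr)\,2\eta j=2\eta\,\omega(B).\qquad\blacksquare$$

A solution of (1) need not come from a probability distribution on configurations of all items, but it still defines a substitute for expectation. A *global configuration* is any configuration on $E\cup W$, admissible or not. A function $g$ of the global configuration $\sigma$ *depends on $S$* if $g(\sigma)$ is determined by $\sigma|_S$.

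**Lemma 2.2:** *For each solution of (1), there is a linear functional $\widetilde{\mathbb E}$ on the real functions of global configurations such that*
$$\widetilde{\mathbb E}g=\sum_\alpha\mu_S(\alpha)g(\alpha)$$
*whenever $g$ depends on $S\in\mathcal S$.*

**Proof:** Let $\sigma^U$ be obtained from $\sigma$ by deactivating the items outside $U$ and emptying the lists of the rows outside $U$. The function
$$g_T(\sigma)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}g(\sigma^U)$$
depends on $T$ and is linear in $g$. Define $\widetilde{\mathbb E}g=\sum_{T\in\mathcal S}\sum_\alpha\mu_T(\alpha)g_T(\alpha)$.

If $g$ depends on $S$, then $g_T=0$ for $T\not\subseteq S$, and Möbius inversion gives $\sum_{T\subseteq S}g_T=g$. For $T\subseteq S$, the distribution $\mu_T$ is a marginal of $\mu_S$. The formula follows. ■

We use Lemma 2.2 as follows. Consider a deterministic procedure that reads items adaptively, and at each stage knows the restriction of $\sigma$ to the items read. Suppose that it always stops with a set $S\in\mathcal S$ and outputs $g(\sigma)$. Call $g$ *locally nonnegative* if there is such a procedure whose output is nonnegative whenever $\sigma|_S$ is admissible. The function $g$ is the sum, over the possible outcomes $(S,\alpha)$, of the output times the indicator of $\sigma|_S=\alpha$. Therefore
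$$\widetilde{\mathbb E}g\ge0\quad\text{for every locally nonnegative }g.\tag{2}$$

## 3. Local consistency and rank inequalities

Define the following constants, which depend only on $k$, $L$ and $\eta$:
$$\theta=\frac{\ln(L^2/\delta)+4}{\eta},\qquad \tau=e^{-\theta},\qquad \nu=\tau L^2,$$
$$D=\lceil\Delta(1+\tau^{-2})^k\rceil,\qquad M=DL^2,\qquad R=\lceil2D\theta/\tau\rceil,\qquad t=(3kD)^{R+1}.$$
Let $\mathcal S$ consist of all sets of at most $t$ items. Fix a solution $(x,\mu)$ of (1) and a set $X\subseteq E$, and put
$$n_X=\sum_{e\in X}\mu_{\{e\}}(e\text{ is active}).$$
We shall prove that $(1-\eta)n_X\le r(X)$.

We first trim the columns so that few of them meet any one row. Let $N$ be the orthogonal projection of $\mathbb R^W$ onto the orthogonal complement of the span of $\{a_e\mid e\in X\}$. Let $H$ be the graph on $W$ in which distinct rows $i,j$ are adjacent when $|N_{ij}|\ge\tau$. Since $\sum_jN_{ij}^2=N_{ii}\le1$, its maximum degree is at most $\tau^{-2}$. Neither $N$ nor $H$ depends on a configuration.

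Given a global configuration and an active column $e\in X$, consider the subgraph of $H$ induced by the rows meeting $e$. Let $U_e$ be the union of its components that contain a row $w$ with $e\in\Lambda_w$. Let $b_e$ agree with $a_e$ on $U_e$ and be zero elsewhere. For all other columns put $b_e=0$. Define
$$K=\sum_{e\in E}b_eb_e^{\top}.$$

**Lemma 3.1:** *The following hold for every global configuration.*

1. *$\|b_e\|_2\le L$ and $\|Nb_e\|_2^2\le\nu$ for every $e$.*
2. *For each row $z$, at most $D$ columns satisfy $b_e(z)\ne0$. These columns and their vectors $b_e$ can be found by reading at most $2kD$ items.*
3. *$\sum_j|K_{ij}|\le M$ for every $i$. In particular, $0\preceq K\preceq MI$.*

**Proof:** (1) The first bound is clear. For active $e\in X$ we have $Na_e=0$, and $H$ has no edge between the disjoint supports of $b_e$ and $a_e-b_e$. Hence
$$\|Nb_e\|_2^2=b_e^{\top}Nb_e=-b_e^{\top}N(a_e-b_e)\le\tau\|b_e\|_1\|a_e-b_e\|_1\le\nu.$$

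(2) If $b_e(z)\ne0$, then $e\in\Lambda_w$ for some $w$ at distance less than $k$ from $z$ in $H$. There are at most $(1+\tau^{-2})^k$ such rows. Read them, then the at most $D$ columns in their lists, and then all rows meeting these columns. This determines the vectors $b_e$ of these columns and uses at most $(k+2)D\le2kD$ items.

(3) By (2), $\sum_j|K_{ij}|\le\sum_e|b_e(i)|\,\|b_e\|_1\le DL^2$. ■

We call the procedure in (2) *expanding* the row $z$. An *exploration* begins by reading either at most two rows, or one column and all rows meeting it. It then performs $R$ rounds, each of which expands every row read before that round. It reads at most $(k+1)(1+2kD)^R\le t$ items. Whenever it reads a column, it also reads all rows meeting that column.

Let $v$ be supported on the starting rows. By induction on $j\le R$, the vector $K^jv$ is supported on the rows read within $j$ rounds, and only columns read within those rounds contribute to it. Thus the exploration determines $u(K)v$ for every polynomial $u$ of degree at most $R$. Unread columns still contribute nothing if the summands $b_eb_e^{\top}$ of $K$ are given weights.

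We apply $\widetilde{\mathbb E}$ to matrices entry by entry.

**Lemma 3.2:** *If a polynomial $g$ of degree at most $R$ is nonnegative on $[0,M]$, then $\widetilde{\mathbb E}\,g(K)\succeq0$.*

**Proof:** By the Markov–Lukács theorem [21, Theorem 1.21.1], $g(\lambda)$ has the form $u^2+\lambda(M-\lambda)v^2$ or $\lambda u^2+(M-\lambda)v^2$, where $u,v$ are real polynomials and each summand has degree at most $\deg g$. We have
$$M=\lambda+(M-\lambda),\qquad M\lambda(M-\lambda)=\lambda(M-\lambda)^2+(M-\lambda)\lambda^2.$$
It therefore suffices to treat $\lambda u^2$ and $(M-\lambda)u^2$ with $\deg u\le R$.

Fix $y\in\mathbb R^W$. In the first case,
$$y^{\top}u(K)Ku(K)y=\sum_e\langle y,u(K)b_e\rangle^2.$$
In the second case, write $s_{ij}$ for the sign of $K_{ij}$. Then
$$
\begin{aligned}
y^{\top}u(K)(MI-K)u(K)y
={}&\sum_i\Bigl(M-\sum_j|K_{ij}|\Bigr)\langle y,u(K)\chi_i\rangle^2\\
&+\sum_{i<j}|K_{ij}|\,\langle y,u(K)(\chi_i-s_{ij}\chi_j)\rangle^2.
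\end{aligned}
$$
Every summand in these two identities is nonnegative, by Lemma 3.1(3), and is determined by one exploration. Applying (2) to each summand proves the lemma. ■

Next we choose a polynomial that approximates $\ln(1+\lambda/\nu)$. Define $f$, of degree at most $R$, by $f(0)=0$ and
$$f'(\lambda)=\frac1{L^2}+\frac1{M+\nu}\sum_{j=0}^{R-1}\Bigl(\frac{M-\lambda}{M+\nu}\Bigr)^j.$$
The second term is a truncated geometric series for $1/(\lambda+\nu)$. On $[0,M]$, its remainder is nonnegative and at most
$$(1+\nu/M)^{-R}/\nu\le e^{-R\tau/(2D)}/\nu\le1/L^2.$$
Hence
$$\frac1{\lambda+\nu}\le f'(\lambda)\le\frac1{\lambda+\nu}+\frac1{L^2}\qquad(0\le\lambda\le M).\tag{3}$$
We estimate $\widetilde{\mathbb E}\operatorname{tr}f(K)$ from both sides.

**Lemma 3.3:** $\widetilde{\mathbb E}\operatorname{tr}f(K)\le\theta\,r(X)+4n_X$.

**Proof:** By (3), $f(\lambda)\le\ln(1+\lambda/\nu)+\lambda/L^2$ on $[0,M]$. Since $\nu\le L^2$ and $1+\lambda/\nu\le e^\theta(1+\lambda/L^2)$, we obtain
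$$f(\lambda)\le2\lambda/\nu\quad\text{and}\quad f(\lambda)\le\theta+2\lambda/L^2$$
on this interval. Put $\overline F=\widetilde{\mathbb E}f(K)$ and $\overline K=\widetilde{\mathbb E}K$. Lemma 3.2 gives
$$\overline K\succeq0,\qquad \overline F\preceq\frac2\nu\overline K,\qquad \overline F\preceq\theta I+\frac2{L^2}\overline K.$$

Each $b_e$ depends on at most $k+1$ items and vanishes unless $e\in X$ is active. Lemmas 2.2 and 3.1(1) therefore give $\operatorname{tr}\overline K\le L^2n_X$ and $\operatorname{tr}(N\overline K)\le\nu n_X$. The matrices $N$ and $I-N$ are positive semidefinite, and $\operatorname{tr}(I-N)=r(X)$. Consequently,
$$\operatorname{tr}\overline F=\operatorname{tr}(N\overline F)+\operatorname{tr}\bigl((I-N)\overline F\bigr)\le2n_X+\theta\,r(X)+2n_X.\qquad\blacksquare$$

**Lemma 3.4:** $\widetilde{\mathbb E}\operatorname{tr}f(K)\ge n_X\ln(\delta/\nu)$.

**Proof:** For active $e\in X$, let $K_e$ be the sum of $b_{e'}b_{e'}^{\top}$ over the columns $e'$ preceding $e$, and put
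$$\gamma_e=\operatorname{tr}f(K_e+b_eb_e^{\top})-\operatorname{tr}f(K_e)
=\int_0^1b_e^{\top}f'(K_e+\zeta b_eb_e^{\top})b_e\,d\zeta.$$
For inactive $e\in X$, put $\gamma_e=0$. For every global configuration, the sum $\sum_{e\in X}\gamma_e$ telescopes to $\operatorname{tr}f(K)$. By (2), it suffices to show that
$$\gamma_e-\ln(\delta/\nu)\,[e\text{ is active}]$$
is locally nonnegative.

Explore from $e$, and let $S$ be the set of items read. If $e$ is inactive, the value is zero. Otherwise, let $Y$ be the set of columns in $S\cap X$ that precede $e$, and put $K'=\sum_{e'\in Y}b_{e'}b_{e'}^{\top}$. Unread columns do not contribute to the integral, so $K_e$ may be replaced in it by $K'$. In particular, the exploration determines $\gamma_e$.

For $0\le\zeta\le1$ we have $0\preceq K'+\zeta b_eb_e^{\top}\preceq K\preceq MI$. By (3) and the Sherman–Morrison formula,
$$\gamma_e\ge\int_0^1b_e^{\top}(K'+\nu I+\zeta b_eb_e^{\top})^{-1}b_e\,d\zeta
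=\ln\bigl(1+b_e^{\top}(K'+\nu I)^{-1}b_e\bigr).$$
The right side is at least $\ln(1+h^2/\nu)$, where $h$ is the distance from $b_e$ to the range of $K'$. This range is the span of $\{b_{e'}\mid e'\in Y\}$.

Now suppose that the configuration on $S$ is admissible. Let $V$ be the span of the vectors of the items of $S$ that precede $e$. For $e'\in Y\cup\{e\}$, the vector $a_{e'}-b_{e'}$ is supported on rows $w$ that meet $e'$ and satisfy $e'\notin\Lambda_w$. These rows lie in $S$, and by (A) they precede $e'$. Hence $a_{e'}-b_{e'}\in V$. It follows that $b_{e'}\in V$ for all $e'\in Y$, and that
$$h^2\ge\operatorname{dist}(b_e,V)^2=\operatorname{dist}(a_e,V)^2\ge\delta$$
by (B). Thus $\gamma_e\ge\ln(\delta/\nu)$. ■

These estimates and Lemma 2.1 give the result for integer matrices.

**Theorem 3.5:** *Let $A$ be an integer matrix in which each column meets at most $k$ rows and has $\ell_1$-norm at most $L$. Then $P(A)$ has a $3\eta$-approximation with an extended formulation of size at most $m^c$, where*
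$$c=\exp\exp O(k\eta^{-2}\log L).$$
*If each row also meets at most $k$ columns, the size can be reduced to $O_{k,L,\eta}(m)$. For fixed $k,L,\eta$, both formulations can be constructed in deterministic polynomial time.*

**Proof:** The choice of $\theta$ gives $\ln(\delta/\nu)=(1-\eta)\theta+4$. By Lemmas 3.3 and 3.4,
$$(1-\eta)x(X)\le(1-\eta)n_X\le r(X).$$
This holds for every $X\subseteq E$. Together with Lemma 2.1, it shows that
$$(1-3\eta)P(A)\subseteq(1-\eta)Q(\mathcal S)\subseteq P(A).$$

There are at most $((k+1)m+1)^t$ sets in $\mathcal S$, and each has at most $(t+1)!\,(m+1)^{\Delta t}$ configurations. We have $\theta=O(\eta^{-2}\log L)$, and both $D$ and $R$ are $\exp O(k\theta)$. This gives the size bound. Admissibility is tested by exact rational linear algebra.

Suppose now that each row meets at most $k$ columns. Trimming is then unnecessary. Take $b_e=a_e$ for active $e\in X$, and expand a row by reading the columns that meet it and all their rows. Lemma 3.1 holds directly, and the later proofs are unchanged. In Lemma 3.2, only pairs $i,j$ meeting a common column can contribute. Every exploration that is needed therefore stays within distance $2R+1$ of a column in the row–column incidence graph. We may take $\mathcal S$ to consist of the subsets of these $m$ balls. Each ball has bounded size, and each row has at most $2^k$ possible lists. Hence (1) has size $O_{k,L,\eta}(m)$. ■

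## 4. Matrices with indeterminates

Let $A$ now be a $k$-bounded matrix over $\mathbb Z[\xi_1,\dots,\xi_s]$, with $k\ge2$, and let $r$ be its rank function over $\mathbb Q(\xi_1,\dots,\xi_s)$. After discarding unused indeterminates, we have $s\le k^2m$. We say that $A$ has *bounded occurrence* if each row meets at most $k$ columns and each indeterminate occurs in at most $k$ columns.

Let $q$ be the least power of two with $q\ge k/\eta$, and put $L=kq^k$. For $p\in\{0,\dots,q-1\}^s$, substitution gives an integer matrix $A(p)$ to which Theorem 3.5 applies. Its rank function $r_p$ satisfies $r_p\le r$.

We need the multiplicity form of the Schwartz–Zippel lemma [8]. It states that, for a nonzero polynomial $g$ and uniformly random $p\in\{0,\dots,q-1\}^s$, the expected order of vanishing of $g$ at $p$ is at most $(\deg g)/q$.

**Lemma 4.1:** *For fixed $k$ and $\eta$, one can construct in deterministic polynomial time a multiset $\Pi$ of points of $\{0,\dots,q-1\}^s$ such that*
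$$\frac1{|\Pi|}\sum_{p\in\Pi}r_p(X)\ge(1-4\eta)\,r(X)\qquad(X\subseteq E).$$
*If $A$ has bounded occurrence, then $|\Pi|$ can be bounded in terms of $k$ and $\eta$.*

**Proof:** It suffices to treat an independent set $X$, of size $b$ say. Let $A'$ be the submatrix on the columns $X$ and the rows that meet at most $\Delta=k/\eta$ of them. At most $\eta b$ rows are removed, so $A'$ has rank $b'\ge(1-\eta)b$.

Choose a nonsingular $b'\times b'$ submatrix of $A'$. If it has corank $j$ at $p$, then constant invertible column operations make $j$ of its columns vanish at $p$. Its determinant therefore vanishes there to order at least $j$. The determinant has degree at most $kb'$, so for uniformly random $p$,
$$\mathbb E\operatorname{rank}A'(p)\ge(1-k/q)b'\ge(1-2\eta)b.\tag{4}$$

The eigenvalues of $G(p)=A'(p)^{\top}A'(p)$ lie in $[0,M_0]$, where $M_0=\Delta L^2$. The product of the nonzero eigenvalues is a positive integer, because it is a coefficient of the characteristic polynomial up to sign. Hence at most $\eta b$ eigenvalues lie in $(0,M_0^{-1/\eta})$. Put
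$$R_0=\lceil M_0^{1+1/\eta}\ln(1/\eta)\rceil,\qquad \varphi(\lambda)=1-(1-\lambda/M_0)^{R_0}.$$
Then $\varphi(0)=0$, $0\le\varphi\le1$ on $[0,M_0]$, and $\varphi\ge1-\eta$ on $[M_0^{-1/\eta},M_0]$. Consequently,
$$r_p(X)\ge\operatorname{tr}\varphi(G(p))\ge\operatorname{rank}A'(p)-2\eta b.\tag{5}$$

The middle expression is a polynomial in $p$ of degree at most $j_0=2kR_0$. Its average over $\Pi$ equals its uniform average, provided that any $j_0$ or fewer coordinates are independent and uniform under $\Pi$. In that case, (4) and (5) give the required inequality.

A standard construction gives such a multiset. Evaluate all polynomials of degree less than $j_0$ at $s$ distinct points of a field of characteristic two with at least $\max(s,q)$ elements, and keep $\log_2q$ bits of each value. This gives $|\Pi|\le(2\max(s,q))^{j_0}$.

Finally, suppose that $A$ has bounded occurrence. Call two columns adjacent if they meet a common row. Each nonconstant monomial of $\operatorname{tr}\varphi(G(p))$ arises from a closed walk on at most $R_0$ columns. Join two distinct indeterminates if they occur in columns at distance at most $R_0$. The resulting graph has bounded degree, so it can be greedily coloured with a bounded number of colours. Let $\Pi$ consist of all points that are constant on each colour class. The indeterminates of any of these monomials have distinct colours, so again the two averages agree. ■

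**Theorem 4.2:** *Let $k\ge2$ and $0<\varepsilon<1$. For every $k$-bounded matrix $A$ with $m\ge2$ columns, the polytope $P(A)$ has an $\varepsilon$-approximation with an extended formulation of size at most $m^{c(k,\varepsilon)}$, where*
$$c(k,\varepsilon)=\exp\exp O\bigl(k^2\varepsilon^{-2}\log(k/\varepsilon)\bigr).$$
*If $A$ has bounded occurrence, the size can be reduced to $O_{k,\varepsilon}(m)$. For fixed $k$ and $\varepsilon$, the formulations can be constructed in deterministic polynomial time.*

**Proof:** Take $\eta=1/\lceil7/\varepsilon\rceil$, and take $\Pi$ from Lemma 4.1. The Minkowski sum of polymatroids is the polymatroid of the sum of their rank functions [9,17]. Hence
$$(1-4\eta)P(A)\subseteq\frac1{|\Pi|}\sum_{p\in\Pi}P(A(p))\subseteq P(A).$$
Let $Q_p$ be the $3\eta$-approximation of $P(A(p))$ from Theorem 3.5. Then $Q=|\Pi|^{-1}\sum_{p\in\Pi}Q_p$ is a $7\eta$-approximation of $P(A)$. It is described by the formulations of the $Q_p$ together with linear equations. Since $\log L=O(k\log(k/\varepsilon))$, the size bounds follow from Theorem 3.5 and the bounds on $|\Pi|$ in the proof of Lemma 4.1. ■

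The coefficients need not be integers, as long as they come from a fixed finite set.

**Corollary 4.3:** *Fix $k$, $\varepsilon>0$, and a finite subset $C$ of a field of characteristic zero. Suppose that each column of $A$ is a sum of at most $k$ vectors $c\,g\,\chi_w$, where $c\in C$ and $g$ is a monomial of degree at most $k$ in indeterminates $\xi$ over that field. Then $P(A)$ has an $\varepsilon$-approximation with an extended formulation of size polynomial in $m$.*

**Proof:** The field $\mathbb Q(C)$ has a finite basis $\beta_1,\dots,\beta_h$ over a purely transcendental subfield $\mathbb Q(z_1,\dots,z_u)$. Expand the vectors $\beta_ja_e$ in this basis. Only finitely many coefficients occur, so one multiplier depending on $C$ clears all denominators. We obtain a $k'$-bounded matrix $\widehat A$ over $\mathbb Z[z,\xi]$, where $k'$ depends only on $k$ and $C$.

The columns of $\widehat A$ indexed by $X\times\{1,\dots,h\}$ have rank $h\,r(X)$. By the polymatroid form of Rado's theorem [17], the linear map $x(e)=h^{-1}\sum_j\widehat x(e,j)$ sends $P(\widehat A)$ onto $P(A)$. Apply this map to the approximation given by Theorem 4.2. ■

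## 5. Rigidity and algebraic matroids

Let $G=(V,E)$ be a graph. Its generic $d$-dimensional rigidity matroid is represented by a matrix with rows $V\times\{1,\dots,d\}$. The column of an edge $uv$ has the entry $\xi_{u,i}-\xi_{v,i}$ in row $(u,i)$, the negative of this entry in row $(v,i)$, and zeros elsewhere.

For $d\le2$, the independence polytope is described by counts, and [12] gives exact formulations. For $d=3$, the counts leave a constant gap. To see this, glue two copies of $K_5$ along an edge and delete that edge. The resulting graph spans at most $3j-6$ edges on any $j\ge3$ vertices, but it has $18$ edges and rank $17$.

The rigidity matrix is $4d$-bounded. Each row and each indeterminate belonging to a vertex $u$ occurs in $\deg(u)$ columns. Theorem 4.2 therefore has the following consequence.

**Theorem 5.1:** *Fix $d\ge1$ and $0<\varepsilon<1$. For every graph $G=(V,E)$, the independence polytope of its generic $d$-dimensional rigidity matroid has an $\varepsilon$-approximation with an extended formulation of size polynomial in $|E|$. For graphs of bounded maximum degree, the size is $O(|E|)$. The formulations can be constructed in deterministic polynomial time.*

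More generally, let $(g_e)_{e\in E}$ be polynomials with integer coefficients. Their *algebraic matroid* has as independent sets the subfamilies that are algebraically independent over $\mathbb Q$. By the Jacobian criterion [10], these are exactly the subfamilies with linearly independent gradients. Suppose that each $g_e$ has degree at most $k$ and that the absolute values of its coefficients sum to at most $k$. Then the matrix of gradients is $k^2$-bounded, and Theorem 4.2 applies again.

**Theorem 5.2:** *Fix $k$ and $0<\varepsilon<1$. Consider $m$ integer polynomials, each of degree at most $k$ and with coefficients whose absolute values sum to at most $k$. The independence polytope of their algebraic matroid over $\mathbb Q$ has an $\varepsilon$-approximation with an extended formulation of size polynomial in $m$, constructible in deterministic polynomial time.*

The polynomials $g_{ij}=\sum_{l=1}^{\rho}u_{il}v_{jl}$ give the matroid of rank-$\rho$ matrix completion, so the theorem covers every fixed $\rho$. It likewise covers tensor completion of fixed order and rank. Theorem 3.5 applies directly to simplicial matroids over $\mathbb Q$ of fixed dimension, whose columns are boundaries of simplices.

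## 6. Concluding remarks

Lower truncation gives exact formulations when independence is governed by a count. We have shown that, for any fixed accuracy, a bounded representation in characteristic zero can take the place of the count.

Several questions remain. We do not know whether the three-dimensional rigidity polytope has an exact formulation of polynomial size. Nor do we know whether the exponent in Theorem 4.2 can be made independent of $\varepsilon$ without bounded occurrence. Lemmas 3.1–3.4 hold for sparse real matrices with bounded column norms, but Lemma 2.1 uses integrality. It would be interesting to know whether a bound on the number of nonzero entries per column suffices by itself, over the reals or over a fixed finite field.

## References

[1] *A deterministic polynomial time algorithm for generic rigidity in 3 dimensions*, preprint, arXiv:2612.38174, 2026.

[2] *Near-optimal extended formulations for regular matroids*, preprint, arXiv:2612.23855, 2026.

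[3] M. Aprile and S. Fiorini, *Regular matroids have polynomial extension complexity*, Math. Oper. Res. 47 (2022), pp. 540–559.

[4] V. Bhargava, M. Bläser, G. Jindal and A. Pandey, *A deterministic PTAS for the algebraic rank of bounded degree polynomials*, in Proc. 30th ACM-SIAM Symposium on Discrete Algorithms, 2019, pp. 647–661.

[5] M. Bläser, G. Jindal and A. Pandey, *A deterministic PTAS for the commutative rank of matrix spaces*, Theory Comput. 14 (2018), Article 3.

[6] G. Braun and S. Pokutta, *The matching polytope does not admit fully-polynomial size relaxation schemes*, in Proc. 26th ACM-SIAM Symposium on Discrete Algorithms, 2015, pp. 837–846.

[7] M. Conforti, V. Kaibel, M. Walter and S. Weltge, *Subgraph polytopes and independence polytopes of count matroids*, Oper. Res. Lett. 43 (2015), pp. 457–460.

[8] Z. Dvir, S. Kopparty, S. Saraf and M. Sudan, *Extensions to the method of multiplicities, with applications to Kakeya sets and mergers*, SIAM J. Comput. 42 (2013), pp. 2305–2328.

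[9] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 1970, pp. 69–87.

[10] R. Ehrenborg and G.-C. Rota, *Apolarity and canonical forms for homogeneous polynomials*, European J. Combin. 14 (1993), pp. 157–181.

[11] G. Elek, *Betti numbers are testable*, in *Fete of Combinatorics and Computer Science*, Bolyai Soc. Math. Stud. 20, Springer, 2010, pp. 139–149.

[12] H. Imai, K. Imai and H. Hiraishi, *Extended formulations of lower-truncated transversal polymatroids*, Optim. Methods Softw. (2020), doi:10.1080/10556788.2020.1769619.

[13] S. Iwata, N. Kamiyama, N. Katoh, S. Kijima and Y. Okamoto, *Extended formulations for sparsity matroids*, Math. Program. 158 (2016), pp. 565–574.

[14] B. Jackson and S. Tanigawa, *A proof of Graver's maximality conjecture*, preprint, arXiv:2612.32313, 2026.

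[15] W. Lück, *Approximating $L^2$-invariants by their finite-dimensional analogues*, Geom. Funct. Anal. 4 (1994), pp. 455–481.

[16] R.K. Martin, *Using separation algorithms to generate mixed integer model reformulations*, Oper. Res. Lett. 10 (1991), pp. 119–128.

[17] C.J.H. McDiarmid, *Rado's theorem for polymatroids*, Math. Proc. Cambridge Philos. Soc. 78 (1975), pp. 263–281.

[18] N. Pelleriti and S. Pokutta, *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*, preprint, arXiv:2612.35578, 2026.

[19] T. Rothvoß, *Some 0/1 polytopes need exponential size extended formulations*, Math. Program. 142 (2013), pp. 255–268.

[20] H.D. Sherali and W.P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math. 3 (1990), pp. 411–430.

[21] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.
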